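\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}

\title{Random Stumps for Regression Trees\\ with a Short Proof of the Ranking Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree ranks its sample by the fitted values. Luo and Li proved a finite-sample oracle inequality for the ranking produced by Classification and Regression Trees (CART). Their proof rests on an out-of-sample risk bound for CART and on a uniform convergence theorem for empirical norms. We give a short, self-contained proof that needs neither. It has two main steps: (i) We compare an entire level of the tree with one random decision stump, which bounds the training error without any estimate of the impurity gain at a node. (ii) We keep the analysis on the observed inputs, where the noise is controlled by a maximum of finitely many chi-squared variables. The resulting inequality is stronger than the original. It has no entropy term and no $\log^2N$ factor, and it holds for unbounded scoring functions.
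\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Ranking with regression trees}

CART \citep{breiman1984} fits a piecewise constant function by greedy splitting, and the fitted values can serve as scores for ordering the observations. \citet{luo2024} studied how far this ordering is from the best one. Their oracle inequality for ranking (Theorem 10 in their paper) bounds the probability of a large ranking regret for a tree of depth $K$ grown on $N$ observations. The bound combines the error of an additive approximation, a term of order $1/K$, an estimation term and an entropy term.

We prove this inequality from the definitions, with the same leading constant and without the entropy term. The proof starts from a simple observation. Since CART chooses the best split in every node, one level of CART does at least as well as any single split applied to all nodes at once. The tools needed after that are the Cauchy--Schwarz, Jensen and Markov inequalities and the chi-squared moment generating function. No result cited in this paper is used in a proof.

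Section~\ref{sec:setting} fixes the notation and records the two properties of trees that we use. Section~\ref{sec:local} bounds the training error. Section~\ref{sec:global} derives the ranking inequality and compares it with the original statement. Section~\ref{sec:discussion} discusses the scope of the argument. All proofs are in the appendices.

\subsection{Risk bounds for greedy trees}

\citet{klusowski2024} showed that the excess training error of CART over an additive function $g$ is at most $\|g\|_{\TV}^2/(K+3)$. They first bound the impurity gain of a node from below by a multiple of its squared excess risk. They then sum over the nodes whose excess risk is positive, apply Jensen's inequality and solve a quadratic recursion. An empirical process argument turns the result into an out-of-sample oracle inequality. The same node-wise plan is followed by \citet{cattaneo2024} for oblique trees and by \citet{zhang2026} for a covariance criterion.

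Our Lemma~\ref{lem:training} is the training error bound of \citet{klusowski2024} with a different proof. We apply the sampling argument of Maurey \citep{pisier1981} and the relaxed greedy step of \citet{jones1992} and \citet{barron1993} to a whole level of the tree. This gives directly a linear recursion of the kind familiar from the method of \citet{frank1956}. Several ideas in the tree literature are close to this one. Averaging over a distribution of splits inside a node appears in \citet{klusowski2020} and \citet{cattaneo2024}. The latter paper also points out the analogy between CART and greedy approximation in Hilbert spaces, and \citet{kearns1999} analyzed tree growing as boosting. What we add is the comparison with a common stump, which removes the node-wise analysis.

\subsection{From regression error to ranking error}

\citet{cossock2006} bounded the ranking regret by the regression error on the items being ranked. Our Lemma~\ref{lem:ranking} is their inequality. \citet{luo2024} combine it with Theorem 4.3 of \citet{klusowski2024}, which concerns the population norm, and return to the empirical norm through Theorem 2.2 of \citet{vandegeer2014}. Written out in full, this route passes from the sample to the population and back, with an empirical process argument in each direction.

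Both passages can be dropped, because the ranking criterion involves only the observed inputs. We use instead the standard fixed-design argument of Gaussian model selection \citep{birge2001}. Arguments of this type have been applied to pruned and optimal trees by \citet{donoho1997}, \citet{gey2005} and \citet{chatterjee2021}.

\section{Tree Partitions}\label{sec:setting}

\subsection{Notation}

The data follow the model
\begin{equation}\label{eq:model}
y_i=f_B(\bm x_i)+\xi_i,\qquad i\in[N]=\{1,\dots,N\},\quad N\ge2.
\end{equation}
The inputs $\bm x_i=(x_{i,1},\dots,x_{i,d})\in\R^d$ are independent with law $\mathbb P_X$. The errors $\xi_i\sim N(0,\sigma^2)$, with $\sigma\ge0$, are independent of each other and of the inputs. The Bayes scoring function $f_B$ is any measurable real function.

We identify a function with the vector of its values at the inputs, and write
\[
\langle u,v\rangle_N=\frac1N\sum_{i=1}^Nu_iv_i,\qquad
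\|u\|_N^2=\langle u,u\rangle_N,\qquad
\mL(u)=\|y-u\|_N^2,\qquad
\|f\|^2=\int f^2\,d\mathbb P_X .
\]
Let $\mG$ be any nonempty class of additive functions $g(\bm x)=\sum_{k=1}^dg_k(x_k)$ whose components have bounded variation. The quantity $\|g\|_{\TV}$ is the infimum of $\sum_k\TV(g_k)$ over all such representations of $g$. Logarithms are natural.

\subsection{Recursive partitions and stumps}

A node is a set $\eta\subset[N]$. The split $(k,C)$ divides it into the children $\{i\in\eta:x_{i,k}\le C\}$ and $\{i\in\eta:x_{i,k}>C\}$. CART starts from the partition $P_0=\{[N]\}$. It obtains $P_{m+1}$ from $P_m$ by choosing, in each node, a split that minimizes the sum of squared deviations of the responses from their child means. Ties are broken by any measurable rule. An empty child is discarded, so nodes that cannot be divided are carried over unchanged. The depth-$m$ fit $g_{c,m}$ equals the mean response on each node of $P_m$.

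A \emph{stump} is a vector in $\R^N$ that is constant on each side of some split of $[N]$. Our first property is
\begin{equation}\label{eq:compare}
\mL(g_{c,m+1})\le\mL\bigl((1-t)g_{c,m}+th\bigr)
\qquad\text{for every stump $h$ and every $t\in[0,1]$.}
\end{equation}
Indeed, within a node of $P_m$ the vector $(1-t)g_{c,m}+th$ is constant on each side of the split of $h$. On that node, $g_{c,m+1}$ has the least squared error among all choices of one split and two constants. Summing over the nodes gives \eqref{eq:compare}.

The second property is a count. Let $\mP_K$ be the family of partitions of $[N]$ reachable by $K$ levels of arbitrary splits. It depends only on the inputs, it contains $P_K$, and each member has at most $2^K$ nodes. At most $2^K-1$ splits are made, and each has at most $d(N-1)+1\le Nd$ possible outcomes. Hence
\begin{equation}\label{eq:count}
|\mP_K|\le(Nd)^{2^K}.
\end{equation}

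\section{Local Splits and Random Stumps}\label{sec:local}

In this section the data are fixed and arbitrary, and $\E_h$ denotes the average over an auxiliary random stump $h$. To use \eqref{eq:compare}, we write an additive function as the mean of such a stump. A small case shows the construction.

\begin{example}[Two jumps]
Let $g(\bm x)=\bm 1(x_1>0)+3\cdot\bm 1(x_2>0)$, whose jumps add up to $V=4$. Take $h=4\cdot\bm 1(x_1>0)$ with probability $1/4$ and $h=4\cdot\bm 1(x_2>0)$ with probability $3/4$. Then $\E_hh=g$. Each entry of $h$ is $0$ or $V$, so its variance is at most $V^2/4$.
\end{example}

\begin{lem}[Random stump]\label{lem:stump}
Let $g=\sum_kg_k$ and $V=\sum_k\TV(g_k)<\infty$. There is a random stump $h$, taking finitely many values, with $\E_hh=g$ and $\E_h\|h-g\|_N^2\le V^2/4$.
\end{lem}

\begin{proof}
Given in Appendix~\ref{app:stump}.
\end{proof}

Averaging \eqref{eq:compare} over this stump shows that one level multiplies the excess training error by $1-t$, at an additive cost of at most $t^2V^2/4$. Choosing $t$ at each level gives the following bound.

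\begin{lem}[Training error]\label{lem:training}
For every $g\in\mG$ and $K\ge1$,
\[
\mL(g_{c,K})\le\mL(g)+\frac{\|g\|_{\TV}^2}{K+3}.
\]
\end{lem}

\begin{proof}
Given in Appendix~\ref{app:training}.
\end{proof}

\section{Global Rankings with CART}\label{sec:global}

A permutation $r=(j_1,\dots,j_N)$ of $[N]$ is \emph{induced} by a vector $u$ if $u_{j_1}\ge\dots\ge u_{j_N}$. Its ranking performance is
\begin{equation}\label{eq:T}
\bm T(r)=\frac{2}{N(N-1)}\sum_{i<i'}\bigl(f_B(\bm x_{j_i})-f_B(\bm x_{j_{i'}})\bigr).
\end{equation}
Let $r_B$ and $r_{c,K}$ be induced by $f_B$ and $g_{c,K}$, with ties again broken by any measurable rule. Two lemmas link the regret $\bm T(r_B)-\bm T(r_{c,K})$ to the training error.

\begin{lem}[Ranking regret]\label{lem:ranking}
If $r$ is induced by $u\in\R^N$, then $0\le\bm T(r_B)-\bm T(r)\le4\|u-f_B\|_N$.
\end{lem}

\begin{proof}
Given in Appendix~\ref{app:ranking}.
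\end{proof}

\begin{lem}[In-sample error]\label{lem:noise}
Let $\E_\xi$ denote expectation over the errors, with the inputs fixed. Then
\[
\E_\xi\|g_{c,K}-f_B\|_N^2\le2\left\{\E_\xi\mL(g_{c,K})-\sigma^2+8\sigma^2\,\frac{2^K\log(2Nd)}{N}\right\}.
\]
\end{lem}

\begin{proof}
Given in Appendix~\ref{app:noise}.
\end{proof}

Chaining Lemmas~\ref{lem:ranking}, \ref{lem:noise} and~\ref{lem:training} gives the main result.

\begin{thm}[Ranking oracle inequality]\label{thm:main}
For all $N\ge2$ and $K\ge1$,
\begin{equation}\label{eq:moment}
\E\bigl(\bm T(r_B)-\bm T(r_{c,K})\bigr)^2
\le32\inf_{g\in\mG}\left\{\|f_B-g\|^2+\frac{\|g\|_{\TV}^2}{K+3}+8\sigma^2\,\frac{2^K\log(2Nd)}{N}\right\}.
\end{equation}
Consequently, for any positive sequence $\varepsilon_N\to0$,
\begin{equation}\label{eq:tail}
\mathbb P\bigl(\bm T(r_B)-\bm T(r_{c,K})>\varepsilon_N\bigr)
\le\frac{1024}{\varepsilon_N^4}\inf_{g\in\mG}\left\{\|f_B-g\|^2+\frac{\|g\|_{\TV}^2}{K+3}+C_B\frac{2^K\log^2N\log(Nd)}{N}\right\}.
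\end{equation}
Here $C_B=34\sigma^2$ suffices at every $N$ with $\varepsilon_N^2\le32$. If some terms of the sequence are larger, adding $\max\{n\varepsilon_n^4:\varepsilon_n^2>32\}$ to $C_B$ makes \eqref{eq:tail} hold at every $N\ge2$. When $f_B\in\mG$, the right side of \eqref{eq:tail} is at most
\begin{equation}\label{eq:well}
\frac{1024}{\varepsilon_N^4}\left\{\frac{\|f_B\|_{\TV}^2}{K+3}+C_B\frac{2^K\log^2N\log(Nd)}{N}\right\}.
\end{equation}
\end{thm}

\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
Theorem 10 of \citet{luo2024} assumes that $f_B$ lies in a class $\mG_0\supset\mG$. Its two bounds are \eqref{eq:tail} and \eqref{eq:well}, each with the additional term
\begin{equation}\label{eq:entropy}
\frac{32R_\infty J_0(2R_2,\mG_0)}{\varepsilon_N^2\sqrt N}.
\end{equation}
Here $R_\infty=2\sup_{f\in\mG_0}\|f\|_\infty$, $R_2=2\sup_{f\in\mG_0}\|f\|$, and $J_0$ is the uniform entropy integral of \citet{vandegeer2014}. This term is nonnegative, so Theorem~\ref{thm:main} implies both bounds for every $\mG_0$. The term is infinite when $\mG$ contains all additive functions of bounded variation, while \eqref{eq:tail} remains informative in that case. Our constant $C_B$ does not depend on $f_B$, $\mG$ or $\mG_0$. It depends on the fixed noise level $\sigma$, as does the constant that Luo and Li take from \citet{klusowski2024}.
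\end{rem}

The enlargement of $C_B$ affects only the finitely many terms with $\varepsilon_N^2>32$. Luo and Li do not mention it, but some such proviso is needed in their statement too once \eqref{eq:entropy} is finite. The next example shows why. It plays no part in the proof.

\begin{example}[Large thresholds]
Let $d=K=1$, let the inputs be uniform on $[0,1]$, and let $f_B(x)=\lambda x$ there, with $\|f_B\|_{\TV}=\lambda$. Take any classes containing $f_B$ for which $R_\infty J_0$ is bounded in $N$, such as $\mG=\mG_0=\{f_B\}$. Rank tied observations by their index. Whatever the split, one of the two halves $I$ of $[0,1]$ has all its observations in one leaf. By \eqref{eq:T}, the regret is then at least
\[
U_I=\frac{4\lambda}{N(N-1)}\sum_{i<j}(x_j-x_i)_+\,\bm 1(x_i,x_j\in I).
\]
For each fixed half, $U_I$ has mean $\lambda/24$ and variance $O(\lambda^2/N)$. So the regret exceeds $\lambda/25$ with probability tending to one. At this threshold and with $C_B$ fixed, the right side of \eqref{eq:tail} plus \eqref{eq:entropy} is at most $10^8/\lambda^2+o(1)$. Hence, for $\lambda>10^4$, no single $C_B$ serves all $N$ and all null sequences.
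\end{example}

The moment bound \eqref{eq:moment} with $g=f_B$ also gives ranking consistency, under weaker conditions than those of Corollary 11 in \citet{luo2024}.

\begin{cor}[Ranking consistency]
Let $f_B\in\mG$, and allow $f_B$, $d$ and $K$ to vary with $N$. If $\|f_B\|_{\TV}^2=o(K)$ and $2^K\log(Nd)=o(N)$, then $\E|\bm T(r_B)-\bm T(r_{c,K})|\to0$.
\end{cor}

\section{Discussion and Future Work}\label{sec:discussion}

The proof uses the splitting rule only through \eqref{eq:compare}, and the tree structure only through the fact that the fit is constant on the nodes of a member of $\mP_K$. Theorem~\ref{thm:main} therefore also holds for greedy oblivious trees, which apply the best common split to all nodes of a level.

Like the original inequality, Theorem~\ref{thm:main} concerns the ranking of the observed inputs. Ranking new inputs would require a generalization argument. The posterior contraction theorem for Bayesian additive regression trees in \citet{luo2024} is a separate result, which we have not addressed. It would be interesting to know whether the comparison with a common stump also shortens the analysis of trees grown with other convex losses.

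\begin{thebibliography}{99}

\bibitem[Barron(1993)]{barron1993}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39, 1993.

\bibitem[Birg\'e and Massart(2001)]{birge2001}
L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{Journal of the European Mathematical Society}, 3, 2001.

\bibitem[Breiman et~al.(1984)]{breiman1984}
L.~Breiman, J.~H. Friedman, R.~A. Olshen and C.~J. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[Cattaneo et~al.(2024)]{cattaneo2024}
M.~D. Cattaneo, R.~Chandak and J.~M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. \emph{Annals of Statistics}, 52, 2024. arXiv:2210.14429.

\bibitem[Chatterjee and Goswami(2021)]{chatterjee2021}
S.~Chatterjee and S.~Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. \emph{Annals of Statistics}, 49, 2021. arXiv:1911.11562.

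\bibitem[Cossock and Zhang(2006)]{cossock2006}
D.~Cossock and T.~Zhang. Subset ranking using regression. In \emph{Learning Theory (COLT 2006)}, Lecture Notes in Computer Science 4005. Springer, 2006.

\bibitem[Donoho(1997)]{donoho1997}
D.~L. Donoho. CART and best-ortho-basis: a connection. \emph{Annals of Statistics}, 25, 1997.

\bibitem[Frank and Wolfe(1956)]{frank1956}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

\bibitem[Gey and N\'ed\'elec(2005)]{gey2005}
S.~Gey and E.~N\'ed\'elec. Model selection for CART regression trees. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem[Jones(1992)]{jones1992}
L.~K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics}, 20, 1992.

\bibitem[Kearns and Mansour(1999)]{kearns1999}
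M.~Kearns and Y.~Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{Journal of Computer and System Sciences}, 58, 1999.

\bibitem[Klusowski(2020)]{klusowski2020}
J.~M. Klusowski. Sparse learning with CART. In \emph{Advances in Neural Information Processing Systems 33}, 2020. arXiv:2006.04266.

\bibitem[Klusowski and Tian(2024)]{klusowski2024}
J.~M. Klusowski and P.~M. Tian. Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119, 2024. arXiv:2104.13881.

\bibitem[Luo and Li(2024)]{luo2024}
H.~Luo and M.~Li. Ranking perspective for tree-based methods with applications to symbolic feature selection. arXiv:2410.02623, 2024.

\bibitem[Pisier(1981)]{pisier1981}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, 1981.

\bibitem[van~de Geer(2014)]{vandegeer2014}
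S.~van~de Geer. On the uniform convergence of empirical norms and inner products, with application to causal inference. \emph{Electronic Journal of Statistics}, 8, 2014. arXiv:1310.5523.

\bibitem[Zhang and Ma(2026)]{zhang2026}
L.~Zhang and W.~Ma. Covariance-driven regression trees: reducing overfitting in CART. arXiv:2601.07281, 2026.

\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:stump}}\label{app:stump}

\begin{proof}
Let $C_1<\dots<C_p$ be the distinct observed values of coordinate $k$. Telescoping gives
\[
g_k(x_{i,k})=g_k(C_1)+\sum_{l=1}^{p-1}\bigl(g_k(C_{l+1})-g_k(C_l)\bigr)\bm 1(x_{i,k}>C_l).
\]
Each indicator equals $(1+s)/2$ for a stump $s$ with entries $\pm1$. Summing over $k$, we obtain a finite expansion $g=b+\sum_ja_js_j$, where $b$ is constant, the $s_j$ are stumps with entries $\pm1$, and $A=\sum_j|a_j|\le V/2$.

If $A=0$, take $h=b$. Otherwise take $h=b+A\operatorname{sign}(a_j)s_j$ with probability $|a_j|/A$. Then $\E_hh=g$. Every entry of $h$ is $b\pm A$, so its variance is at most $A^2\le V^2/4$.
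\end{proof}

\section{Proof of Lemma~\ref{lem:training}}\label{app:training}

\begin{proof}
Fix a representation of $g$, and take $V$ and $h$ from Lemma~\ref{lem:stump}. Average \eqref{eq:compare} over $h$, then use $\E_hh=g$ and the convexity of $\mL$:
\begin{align*}
\mL(g_{c,m+1})&\le\E_h\mL\bigl((1-t)g_{c,m}+th\bigr)\\
&=\mL\bigl((1-t)g_{c,m}+tg\bigr)+t^2\,\E_h\|h-g\|_N^2\\
&\le(1-t)\mL(g_{c,m})+t\mL(g)+t^2V^2/4.
\end{align*}
Thus $\delta_m=\mL(g_{c,m})-\mL(g)$ satisfies $\delta_{m+1}\le(1-t)\delta_m+t^2V^2/4$ for all $t\in[0,1]$. The choice $t=1$ gives $\delta_1\le V^2/4$. If $\delta_m\le V^2/(m+3)$, the choice $t=2/(m+3)$ gives
\[
\delta_{m+1}\le\frac{(m+2)V^2}{(m+3)^2}\le\frac{V^2}{m+4}.
\]
By induction $\delta_K\le V^2/(K+3)$. Now take the infimum over the representations of $g$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ranking}}\label{app:ranking}

\begin{proof}
For a permutation $\pi=(j_1,\dots,j_N)$, define the vector $w_\pi$ by $(w_\pi)_{j_i}=2(N+1-2i)/(N-1)$. Its entries lie in $[-2,2]$, and for every $v\in\R^N$,
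\[
\langle w_\pi,v\rangle_N=\frac{2}{N(N-1)}\sum_{i<i'}(v_{j_i}-v_{j_{i'}}).
\]
A permutation induced by $v$ maximizes this sum, because every pair then contributes its absolute difference. Applying this fact to $v=f_B$ and to $v=u$, and then using Cauchy--Schwarz, we get
\[
0\le\bm T(r_B)-\bm T(r)=\langle w_{r_B}-w_r,f_B\rangle_N
\le\langle w_{r_B}-w_r,f_B-u\rangle_N\le4\|f_B-u\|_N.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
If $\sigma=0$, then $y=f_B$ and the claim is immediate, so let $\sigma>0$. For $P\in\mP_K$, let $\Pi_P$ be the orthogonal projection onto the span of $f_B$ and the indicators of the nodes of $P$. Put $Z=\max_{P\in\mP_K}\|\Pi_P\xi\|_N^2$. The vector $e=g_{c,K}-f_B$ lies in one of these spans, so
\[
2\langle\xi,e\rangle_N\le2\sqrt Z\,\|e\|_N\le\tfrac12\|e\|_N^2+2Z.
\]
Expanding $\mL(g_{c,K})=\|\xi-e\|_N^2$ therefore gives
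\begin{equation}\label{eq:basic}
\|e\|_N^2\le2\bigl\{\mL(g_{c,K})-\|\xi\|_N^2+2Z\bigr\}.
\end{equation}
For each fixed $P$, the variable $N\|\Pi_P\xi\|_N^2/\sigma^2$ is chi-squared with $\nu\le2^K+1$ degrees of freedom, and $\E\exp(\chi^2_\nu/4)=2^{\nu/2}\le2^{2^K}$. By Jensen's inequality and \eqref{eq:count},
\[
\exp\left(\frac{N\,\E_\xi Z}{4\sigma^2}\right)
\le\sum_{P\in\mP_K}\E_\xi\exp\left(\frac{N\|\Pi_P\xi\|_N^2}{4\sigma^2}\right)\le(2Nd)^{2^K}.
\]
Hence $\E_\xi Z\le4\sigma^22^K\log(2Nd)/N$. Since $\E_\xi\|\xi\|_N^2=\sigma^2$, taking expectations in \eqref{eq:basic} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $g\in\mG$ and note that $\E_\xi\mL(g)=\|f_B-g\|_N^2+\sigma^2$. Lemmas~\ref{lem:ranking}, \ref{lem:noise} and~\ref{lem:training}, in this order, give
\[
\E_\xi\bigl(\bm T(r_B)-\bm T(r_{c,K})\bigr)^2
\le32\left\{\|f_B-g\|_N^2+\frac{\|g\|_{\TV}^2}{K+3}+8\sigma^2\,\frac{2^K\log(2Nd)}{N}\right\}.
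\]
Since $g$ is not random, $\E\|f_B-g\|_N^2=\|f_B-g\|^2$. Averaging over the inputs and taking the infimum over $g$ proves \eqref{eq:moment}.

By Markov's inequality, the probability in \eqref{eq:tail} is at most $32/\varepsilon_N^2$ times the infimum in \eqref{eq:moment}. If $\varepsilon_N^2\le32$, then $32/\varepsilon_N^2\le1024/\varepsilon_N^4$. Moreover, $8\log(2Nd)\le16\log(Nd)\le34\log^2N\log(Nd)$ for $N\ge2$. This proves \eqref{eq:tail} with $C_B=34\sigma^2$. If $\varepsilon_N^2>32$, the enlarged constant satisfies $C_B\ge N\varepsilon_N^4$, so the right side of \eqref{eq:tail} is at least $2048\log^32>1$. Finally, taking $g=f_B$ gives \eqref{eq:well}.
\end{proof}

\end{document}
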